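# Undecidability of Robust Control Contraction Metrics for Bilinear Koopman-Based Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent robust model predictive control schemes based on bilinear Koopman realizations derive their guarantees from a discrete-time robust control contraction metric (RCCM), which is sought offline by sum-of-squares programming. When the search fails, either the polynomial degree was too low or no metric exists. This paper proves that no algorithm can always tell which. The existence of an RCCM is undecidable for exactly bilinear systems with rational coefficients, a fixed (very large) state dimension, two inputs, and box constraints, with or without an additive error box. No algorithm even separates systems that admit every contraction rate from systems that admit none. For the error-free model, undecidability also holds with a single input. Consequently, neither the required polynomial degree nor the condition number of the metric has a computable bound in terms of the problem data. The construction also shows that it is undecidable whether an ellipse of matrices has joint spectral radius strictly less than one.

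## I. Introduction

Model predictive control (MPC) handles constraints by optimizing over the predictions of a model. When the dynamics are unknown, bilinear Koopman realizations [1] provide such a model from data, and tube-based MPC (TMPC) accounts for the remaining modeling error. The tube requires a feedback law that keeps the true state close to every admissible nominal trajectory.

Control contraction metrics [2] and their robust counterparts (RCCMs) [3], [4] certify such feedback laws. Higuchi and Sato [5] combined a discrete-time RCCM with a reprojected bilinear Koopman predictor. They obtained constraint satisfaction, recursive feasibility, and an ultimate bound without assuming an invariant dictionary. Related designs appear in [6], [7]. These guarantees assume that a suitable metric exists. The assumption is attractive because it becomes convex after a change of variables and can be approached by sum-of-squares (SOS) programming [2], [8], [9]. It is therefore natural to expect that it can be checked, given enough computation. Known degree bounds for SOS Lyapunov functions [10] do not settle this, because they involve the decay rate and overshoot that the search is meant to find.

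Several stability problems are known to be undecidable. Blondel, Bournez, Koiran, and Tsitsiklis [11] proved this for global asymptotic stability of saturated linear systems, where the saturation performs the branching of a computation. Blondel and Tsitsiklis [12] proved it for boundedness of matrix products and for the condition $\hat\rho\le1$ on the joint spectral radius. Korda [13] recently proved it for Lyapunov stability of polynomial vector fields. These results concern either nonsmooth dynamics or properties that allow marginal behavior. Contraction is a strict property of smooth dynamics on a compact set. To the best of our knowledge, its decidability has not been determined. The analogous strict condition $\hat\rho<1$ for finite matrix sets is posed as an open question in [14].

This paper shows that the existence of an RCCM is equivalent to the halting problem, even for exactly bilinear systems with rational data and a fixed state dimension. The contributions are as follows.

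1. With two inputs, box constraints, and an error box of any prescribed rational radius, no algorithm separates systems admitting every contraction rate from systems admitting none (Theorem 1).
2. For the error-free model, the problem is undecidable with one input and box constraints, and with two inputs restricted to a disc (Theorem 2). The latter case makes $\hat\rho<1$ undecidable for ellipses of matrices (Corollary 1). It does not settle the question for finite sets.
3. Polynomial metrics are complete for polynomial predictors, but the required degree has no computable bound. Neither does the best ultimate bound that the estimate in [5] can provide (Proposition 4 and Corollary 2).

As in [11], we start from Hooper's theorem [15] and the standard encoding of a tape by two real numbers [16]. The main difficulty is that a bilinear system cannot branch, and its response is affine in each input sample. It therefore cannot square an error in order to test whether the error vanishes. We let the input propose a computation, and we use the curvature of a constraint to build a nonnegative test that is affine in every sample.

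Section II states the problem and the results we use. Section III presents the construction and the main theorems. Section IV gives two examples of small dimension.

**Notation:** We write $A\preceq B$ when $B-A$ is positive semidefinite, and $\|x\|_M=\sqrt{x^\top Mx}$. A *box* is a product of compact intervals with rational endpoints. A polynomial in several scalar or vector arguments is *multi-affine* if it is affine in each argument separately.

## II. Preliminaries

### A. Problem Setup

With a polynomial dictionary, the reprojected bilinear Koopman predictor of [5] and its error model have the form
$$x^+=f_W(x,u,d)=\hat f(x)+\hat g(x)u+d,\qquad (x,u)\in Z,\quad d\in D. \tag{1}$$
Here $x\in\mathbb R^n$, and $\hat f,\hat g$ are polynomial. We assume that their coefficients are rational and that $Z$ and $D$ are compact sets defined by rational polynomial inequalities. A finite or infinite trajectory of (1) is *admissible* if $(x_k,u_k,d_k)\in Z\times D$ at every step.

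Our main theorems use only the exactly bilinear case
$$f_W(x,u,d)=Ax+\sum_i u_iH_ix+Bu+d. \tag{2}$$
The state itself then serves as an invariant dictionary, so the results do not depend on any difficulty in learning or reprojection.

### B. Discrete-Time Robust Control Contraction Metric

The following definition is Assumption 1 of [5], written with $\lambda=\sqrt{1-\rho_c}$.

**Definition 1.** An *RCCM with factor* $\lambda\in(0,1)$ consists of a smooth symmetric matrix function $M$ and a continuous gain $K$ on $\mathbb R^n$, together with constants $\alpha_1,\alpha_2>0$, such that $\alpha_1I\preceq M\preceq\alpha_2I$ and
$$A_{\rm cl}^\top M(x^+)A_{\rm cl}\preceq\lambda^2M(x)\quad\text{on }Z\times D, \tag{3}$$
where $A_{\rm cl}=\partial_xf_W+\partial_uf_W\,K(x)$ and $x^+=f_W(x,u,d)$.

Along an admissible trajectory, variations obey $\delta x^+=\partial_xf_W\,\delta x+\partial_uf_W\,\delta u$. Under an RCCM, the choice $\delta u=K(x)\delta x$ gives
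$$\sqrt{\alpha_1}\,\|\delta x_k\|\le\lambda^k\|\delta x_0\|_{M(x_0)}\le\lambda^k\sqrt{\alpha_2}\,\|\delta x_0\|. \tag{4}$$
The ultimate bound of [5, Corollary 1] is
$$r_\infty=\frac{L_E}{(1-\lambda)\sqrt{\alpha_1}},\qquad L_E=\max_{Z\times D}\|d\|_{M(f_W(x,u,d))}. \tag{5}$$

### C. Results from Computability

Throughout, $\Pi$ denotes a program without input. It is undecidable whether $\Pi$ halts.

**Lemma 1 (Hooper [15]; see also [17]).** From $\Pi$ one can compute a one-tape Turing machine that has an infinite run from some configuration if and only if $\Pi$ does not halt. A configuration may have any control state and any tape contents, including infinitely many nonblank symbols.

**Lemma 2 (Tarski [18]).** The truth of a first-order sentence over the reals, built from polynomial equations and inequalities with rational coefficients, is decidable.

## III. Proposed Construction

We first convert $\Pi$ into a polynomial relation of fixed size and then into a multi-affine penalty on input signals. We next give a method for constructing metrics. Combining these ingredients yields the main theorems.

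### A. Polynomial Relation Design

Given a polynomial $q(\xi,\xi')$ on $\mathbb R^7\times\mathbb R^7$, a *path* is a sequence $\xi_0,\xi_1,\ldots$ in $[-1,1]^7$ with $q(\xi_j,\xi_{j+1})=0$ at every step.

**Proposition 1.** From $\Pi$ one can compute a rational polynomial $q\ge0$ of degree at most 16 with the following properties. If $\Pi$ does not halt, there is an infinite path. If $\Pi$ halts, the lengths of paths are bounded.

*Proof.* Take the machine of Lemma 1. Include the scanned symbol in the control state $h$, and regard the rest of the tape as a left and a right stack. A right move is a tuple $(h,a,b,h')$: it pops $a$ from the right stack, pushes $b$ onto the left stack, and changes $h$ to $h'$. Left moves are symmetric. Let $\Theta_R$ and $\Theta_L$ be the two finite sets of moves. Number the control states and the symbols by integers in $[0,m-1]$, where $m\ge2$.

We store the transition table in two integers by Gödel's divisibility method. Put $G=(m^4)!$ and
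$$t(h,a,b,h')=1+G\,(1+h+ma+m^2b+m^3h').$$
On integer tuples in $[0,m-1]^4$, the values of $t$ exceed one and are pairwise coprime. Indeed, a common prime divisor of two values divides $Gi$ for some $0<i<m^4$. It then divides $G$, which contradicts $t\equiv1\pmod G$. Let $C_R$ and $C_L$ be the products of $t$ over $\Theta_R$ and $\Theta_L$. An integer tuple belongs to $\Theta_R$ exactly when its value of $t$ divides $C_R$, and likewise for $\Theta_L$.

Consider points
$$\xi=(l,r,h,c_1,c_2,c_3,c_4)\in[0,1]^2\times[0,m-1]^4\times[0,\max(C_L,C_R)],$$
and allow six types of steps $\xi\to\xi'$ within this box.

- A *countdown* of type $i\in\{1,2,3,4\}$ has $c_i'=c_i-1$ and leaves all other coordinates unchanged.
- A *right move* satisfies $c_1=c_2=c_3=c_4=0$ and
$$h'=c_3',\quad 2mr=2c_1'+r',\quad 2ml'=2c_2'+l,\quad c_4'\,t(h,c_1',c_2',h')=C_R.$$
- A *left move* satisfies the same equations with $l$ and $r$ exchanged and $C_L$ in place of $C_R$.

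For each type, sum the squares of its equations, and let $q$ be the product of the six sums. Its degree is at most $4\cdot2+2\cdot4=16$. Finally, rescale the box to $[-1,1]^7$.

For a tape symbol $a$, let $g_a(r)=(2a+r)/(2m)$. These maps send $[0,1]$ to disjoint subintervals. Encode an infinite stack $a_1a_2\cdots$ by $\lim_k g_{a_1}\circ\cdots\circ g_{a_k}(0)$. An infinite run then gives an infinite path: each move loads four integer counters, which are counted down to zero before the next move.

Conversely, an infinite path contains infinitely many moves, since each countdown decreases $\sum_ic_i\ge0$ by one. Every loaded counter later reaches zero by unit decrements, so it is an integer. From the second move on, $(h,c_1',c_2',h')$ therefore belongs to the corresponding set $\Theta_R$ or $\Theta_L$. Decode a number in $[0,1]$ by inverting the maps $g_a$ for as long as possible, and append blanks if this process stops. Under this decoding, each move performs the prescribed pop and push. The path thus yields an infinite run.

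Finally, if paths of every length exist, compactness and a diagonal argument give an infinite path. ∎

### B. Penalty Design

We use two kinds of input signals. A *scalar signal* is valid if every consecutive pair $(u_k,u_{k+1})$ belongs to
$$\Omega_1=\{(\mu,\nu)\in[-1,1]^2:(3-\mu)(3-\nu)\ge8\}.$$
A *planar signal* is valid if every $u_k$ belongs to the closed unit disc $\Omega_2\subset\mathbb R^2$. Set $P=672$ in the scalar case and $P=224$ in the planar case. For a function $p$ of $2P$ samples, write
$$p_k=p(u_{k-2P},\ldots,u_{k-1}).$$

**Proposition 2.** In either case, one can compute from $\Pi$ a rational multi-affine polynomial $p$ of $2P$ samples with the following properties.

(a) Valid signals satisfy $0\le p_k\le1$, and $p(0)>0$.

(b) A path with $j\le\infty$ steps gives an infinite valid signal for which the first $j$ terms of $p_{2P},p_{3P},\ldots$ vanish.

(c) If $\Pi$ halts, there are $R\in\mathbb N$ and $\theta>0$ such that every finite or infinite valid signal satisfies $\max_{0\le i<R}p_{k+iP}\ge\theta$ whenever these terms are defined.

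*Proof.* Call a point $\omega=(\mu,\nu)$ of $\Omega_1$ or $\Omega_2$ a *letter*, and call $\mu$ its *value*. In the respective cases, define
$$\sigma(\omega,\omega')=(3-\mu)(3-\nu')+(3-\mu')(3-\nu)-16,$$
$$\sigma(\omega,\omega')=1-\mu\mu'-\nu\nu'.$$
Both functions are affine in each letter and satisfy
$$\sigma(\omega,\omega')\ge\tfrac12(\mu-\mu')^2. \tag{6}$$
For $\Omega_2$, this follows from $\sigma\ge\frac12\|\omega-\omega'\|^2$. For $\Omega_1$, put $s=3-\mu$ and $s'=3-\mu'$, which lie in $[2,4]$. Then
$$\sigma\ge8\Big(\frac s{s'}+\frac{s'}s-2\Big)=\frac{8(s-s')^2}{ss'}\ge\tfrac12(s-s')^2.$$
Moreover, every $\mu\in[-1,1]$ is the value of a *boundary letter*, meaning a letter with $\sigma(\omega,\omega)=0$. Take $\nu=3-8/(3-\mu)$ or $\nu=\sqrt{1-\mu^2}$, respectively.

A *block* consists of 224 letters, regarded as 32 copies of each of the seven coordinates of $\xi$. Consider two blocks, representing $\xi$ and $\xi'$. In every monomial of $q$, replace the $i$th occurrence of a variable by the value of its $i$th copy. This gives a multi-affine polynomial $q_1$ that uses only copies $1,\ldots,16$. Define $q_2$ in the same way from copies $17,\ldots,32$. Let $\Sigma$ be the sum of $\sigma$ over all pairs of distinct copies of the same coordinate within either block.

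Compute a rational Lipschitz constant $\Lambda$ of $q_1$ on the unit cube. By (6), $(q_1-q_2)^2\le2\Lambda^2\Sigma$. Hence
$$\tilde p:=q_1q_2+(\Lambda^2+1)\Sigma\ \ge\ \tfrac12(q_1^2+q_2^2)+\Sigma. \tag{7}$$
The polynomial $\tilde p$ is multi-affine because $q_1$ and $q_2$ use disjoint letters. If $\tilde p=0$, then all copies of each coordinate have the same value, and the represented points satisfy $q(\xi,\xi')=0$. Conversely, $\tilde p=0$ when such a pair is written with identical boundary letters as the copies of each coordinate.

Let $p$ be $\tilde p$ divided by the sum of the absolute values of its coefficients. In the planar case, each sample is one letter. In the scalar case, split the window into triples, read the first two entries of each triple as a letter, and ignore the third.

Property (a) follows from (7) and $\sigma(0,0)>0$. For (b), write the points of the path as consecutive blocks of boundary letters, and continue with zeros if the path is finite. In the scalar case, use triples $(\mu,\nu,-1)$. This signal is valid because $4(3-u)\ge8$ for $u\le1$.

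For (c), choose $R$ larger than the length of every path. On the compact set of valid signals with $(R+1)P$ samples, the continuous function $\max(p_{2P},\ldots,p_{(R+1)P})$ has no zero. Let $\theta$ be its minimum. Every segment of a valid signal is valid, so the bound holds at every shift. ∎

### C. Metric Design

The next proposition turns decay over many steps into a one-step inequality for a metric that depends only on the state. Its proof uses the standard sub-action argument of ergodic optimization [19].

**Proposition 3.** Fix a continuous gain $K(x)$. Suppose there are linear coordinates $(\zeta,\eta_1,\ldots,\eta_P)$ for $\delta x$, depending smoothly on $x$, in which $\delta x^+=A_{\rm cl}\delta x$ reads
$$\zeta^+=J\zeta,\qquad \eta_{i+1}^+=T_i\eta_i+C_i\zeta\qquad(i\bmod P).$$
Assume that the matrices are continuous on $Z\times D$, that $J$ is strictly lower triangular, and that no $T_i$ vanishes. Equip the $\eta_i$ with a fixed inner product norm. Suppose that, for some $\lambda\in(0,1]$ and $S\in\mathbb N$,
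$$\prod_{k=0}^{S-1}\|T_{i+k}(x_k,u_k,d_k)\|<\lambda^S \tag{8}$$
holds for every $i$ and every admissible trajectory with $S$ steps. Then there is an RCCM with gain $K$ and factor less than $\lambda$.

*Proof.* For $e=(x,u,d,i)$ in the compact set $Z\times D\times\{1,\ldots,P\}$, define
$$e^-=(x,i),\qquad e^+=(f_W(x,u,d),\,i+1\bmod P),\qquad w(e)=\log(\|T_i\|/\lambda).$$
Regard $e^\pm$ as points of $\mathbb R^{n+1}$. By (8), $\sum_{k=1}^Sw(e_k)<0$ whenever $e_{k+1}^-=e_k^+$ for all $k<S$. By compactness, there are $\Lambda,c>0$ such that all $S$-tuples satisfy
$$\sum_{k=1}^S w(e_k)-\Lambda\sum_{k=1}^{S-1}\|e_{k+1}^--e_k^+\|\le-Sc. \tag{9}$$
For $a\in\mathbb R^{n+1}$, define
$$\varphi(a)=\sup_{j\ge0}\ \sup_{e_1,\ldots,e_j}\ \sum_{k=1}^j\big(w(e_k)+c-\Lambda\|e_k^--e_{k-1}^+\|\big),\qquad e_0^+:=a.$$
Splitting the sum into groups of $S$ terms and applying (9) shows that $\varphi$ is bounded. It is $\Lambda$-Lipschitz. Prepending $e$ to a sequence gives $\varphi(e^-)\ge w(e)+c+\varphi(e^+)$. After mollification, $\varphi$ is smooth and satisfies this inequality with $c/2$ in place of $c$.

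Put $|\eta|_x^2=\sum_i\exp(2\varphi(x,i))\|\eta_i\|^2$ and $\lambda'=\lambda\exp(-c/2)$. The cyclic map defined by the $T_i$ has norm at most $\lambda'$ from $|\cdot|_x$ to $|\cdot|_{x^+}$. Since $J$ is bounded and strictly triangular, constant diagonal weights give a norm $|\zeta|$ in which $\|J\|\le\lambda'$. Multiplying this norm by a large constant makes the norm of the coupling from $\zeta$ to $\eta$ at most $(\lambda-\lambda')/2$.

The quadratic form $|\zeta|^2+|\eta|_x^2$ then satisfies (3) with factor $(\lambda+\lambda')/2$. Blending it with the identity outside a large ball gives uniform bounds without affecting (3). ∎

### D. Undecidability with Feedback and Modeling Errors

We now let the penalty determine whether an unstable mode can be actuated.

**Theorem 1.** There is an integer $n$ such that the following holds for every fixed rational $\varepsilon\ge0$, with $D=[-\varepsilon,\varepsilon]^n$. From $\Pi$ one can compute a rational system (2) with $n$ states and two inputs, and a box $Z$ containing the origin in its interior, such that:

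(a) If $\Pi$ halts, there is an RCCM with every factor $\lambda\in(0,1)$.

(b) If $\Pi$ does not halt, there are an infinite admissible trajectory and an initial variation for which $\|\delta x_k\|\ge2^k$, whatever the input variations are. In particular, there is no RCCM.

Hence the existence of an RCCM is undecidable for this class.

*Proof.* By rescaling the state, we may assume $\varepsilon<1/4$. Denote the two inputs by $u,v\in[-1,1]$, and put $s=3-u\in[2,4]$.

*Construction.* Expand the scalar penalty of Proposition 2 as
$$p=\sum_{I\subseteq\{1,\ldots,2P\}}c_I\prod_{i\in I}s_i.$$
For each $I$, introduce states $z_{I,1},\ldots,z_{I,2P}$, and let $z_{I,0}$ denote the constant $c_I$. Add states $z_{*,1},z_{*,2}$ and $y_1,\ldots,y_P$. Define the predictor by
$$z_{I,i}^+=\begin{cases}s\,z_{I,i-1}+\varepsilon,&i\in I,\\ z_{I,i-1}+\varepsilon,&i\notin I,\end{cases}\qquad z_{*,1}^+=-s+\varepsilon,\qquad z_{*,2}^+=s\,z_{*,1}+\varepsilon,$$
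$$y_1^+=2y_P+\ell(z)\,v,\qquad y_{i+1}^+=2y_i\ \ (i<P),\qquad \ell(z)=\sum_Iz_{I,2P}. \tag{10}$$
The error $d$ is added to every equation. The dimension does not depend on $\Pi$.

Each term $\varepsilon+d_i$ is nonnegative and is subsequently multiplied only by positive numbers. Every trajectory therefore satisfies
$$\ell(z(k))\ge p_k\quad(k\ge2P),\qquad z_{*,2}(k)\ge-(3-u_{k-2})(3-u_{k-1})\quad(k\ge2). \tag{11}$$
Equality holds when all errors in the $z$-equations equal $-\varepsilon$.

For $u=v=0$ and $d=0$, there is a rational equilibrium $(\bar z,0)$, with $\bar z_{*,2}=-9+4\varepsilon<-8$. Impose $z_{*,2}\le-8$ and $|y_i|\le1$. The $z$-equations are strictly triangular, so the values reachable from $\bar z$ have a computable bound. Choose all remaining bounds on $z$ strictly beyond these values. Translating the equilibrium to the origin puts the system in the form (2).

*Proof of (a).* For $\gamma>0$, use the state-dependent gain
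$$\delta u=0,\qquad \delta v=-\frac{2\ell(z)}{\ell(z)^2+\gamma}\,\delta y_P.$$
The variational system has the form in Proposition 3, with $\zeta=\delta z$, $\eta_i=\delta y_i$, and
$$T_i=2\quad(i<P),\qquad T_P=\frac{2\gamma}{\ell(z)^2+\gamma}\le2.$$
Take $R$ and $\theta$ from Proposition 2(c), and consider an admissible trajectory with $S=(R+3)P$ steps. By (11) and the constraint on $z_{*,2}$, the signal $u_0,\ldots,u_{S-2}$ is valid.

For every starting index, $T_P$ occurs in (8) at $R$ or more times in $[2P,S-1]$, spaced $P$ apart. At one of these times, $\ell(z(k))\ge p_k\ge\theta$. The product in (8) is thus at most $2^S\gamma/\theta^2$, which is less than $\lambda^S$ for small $\gamma$. Proposition 3 gives the metric.

*Proof of (b).* Apply the signal of Proposition 2(b) for an infinite path, starting at the equilibrium. Set $v=0$, take the errors in the $z$-equations equal to $-\varepsilon$, and take the other errors equal to zero. Then $y\equiv0$. By the equality case of (11), the trajectory is admissible from time 2 onward, and $\ell(z(jP))=0$ for all $j\ge2$.

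At these times,
$$\delta y_1^+=2\delta y_P+\ell(z)\,\delta v+v\,\ell(\delta z)=2\delta y_P.$$
A variation with $\delta y_P=1$ at time $2P$ therefore travels around the cycle and doubles at every step, independently of $\delta u$ and $\delta v$. Taking $2P$ as the initial time proves the growth bound, and (4) excludes an RCCM. ∎

**Remark 1.** Part (a) supplies a Riemannian metric and a gain depending only on the state, whereas part (b) defeats arbitrary input variations. Thus undecidability persists if Definition 1 is relaxed to allow input-dependent gains, uniformly bounded Finsler metrics, memory, or preview of the nominal trajectory.

### E. Undecidability without Feedback

We next remove the input $v$. A state cannot simply be multiplied by $1-p_{jP}$ for every $j$, because consecutive windows overlap and their product is not multi-affine. We avoid this by averaging a tested term with an untested term.

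**Theorem 2.** Consider rational systems (2) in either of the following classes:

(i) one input, with $Z$ a box containing the origin in its interior;

(ii) two inputs, with $Z=[-1,1]^n\times\Omega_2$.

In each class there is a fixed state dimension for which the existence of an RCCM with $D=\{0\}$ is undecidable. Specifically, from $\Pi$ one can compute a system in the class such that:

(a) If $\Pi$ halts, there is an RCCM with $K=0$ for $D=[-\varepsilon,\varepsilon]^n$ and all sufficiently small $\varepsilon\ge0$.

(b) If $\Pi$ does not halt, there is no RCCM for any $D$ containing zero.

*Proof.* Use the scalar penalty in case (i) and the planar penalty in case (ii).

*Construction.* Store past inputs in $z_1,\ldots,z_{2P-1}$ by $z_1^+=u$ and $z_{i+1}^+=z_i$. In case (i), add the state
$$g^+=(3-u)(3-z_1)-9=uz_1-3u-3z_1,$$
constrained to $[-1,7]$. This constraint enforces validity of the scalar signal. All other states and the scalar input are constrained to $[-1,1]$.

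Write $\hat u=(1,u)\in\mathbb R^{1+n_u}$, where $n_u$ is the number of inputs. Since $p$ is multi-affine, there is a rational linear functional $\mathbf a$ with
$$\mathbf a(\hat u_1\otimes\cdots\otimes\hat u_{2P})=1-p(u_1,\ldots,u_{2P}).$$
Introduce states $y_i\in(\mathbb R^{1+n_u})^{\otimes i}$ for $0\le i<2P$, and let $[y_i]$ denote the first coordinate of $y_i$. Set
$$y_{i+1}^+=y_i\otimes\hat u\ \ (i<2P-1),\qquad y_0^+=\tfrac12[y_{P-1}]+\tfrac12\mathbf a(y_{2P-1}\otimes\hat u). \tag{12}$$
This has the form $y^+=N(u)y$ with $N$ affine in $u$, so the whole system has the form (2).

*Variational coordinates.* Let $d=0$. If $\delta u=0$ or $y=0$, then $\delta y^+=N(u)\delta y$. Put $\tau_0=1$ and $\tau_i(z)=\hat z_i\otimes\cdots\otimes\hat z_1$, and decompose
$$\delta y_i=Y_i\,\tau_i(z)+r_i,\qquad Y_i=[\delta y_i],\qquad [r_i]=0.$$
Since $\tau_{i+1}(z^+)=\tau_i(z)\otimes\hat u$, we have $r_0=0$, $r_{i+1}^+=r_i\otimes\hat u$, and $Y_{i+1}^+=Y_i$.

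For $1\le i\le P$, let $\eta_i=(Y_{i-1},Y_{i-1+P})$. Then $\eta_{i+1}^+=\eta_i$ for $i<P$. Moreover, $\eta_1^+$ equals $T(p)\eta_P$ plus a term linear in $r_{2P-1}$, where
$$T(p)=\begin{bmatrix}\frac12&\frac{1-p}2\\1&0\end{bmatrix},\qquad p=p(z_{2P-1},\ldots,z_1,u).$$
Measure $\eta=(Y,Y')$ by $\|\eta\|^2=(2Y-Y')^2+2Y'^2$. Direct expansion gives
$$\|\eta\|^2-\|T(p)\eta\|^2=2(Y-Y')^2+p(2-p)Y'^2. \tag{13}$$
Thus $\|T(p)\|\le1$ on $[0,1]$, and $\|T(p)\|$ is uniformly less than one on each interval $[\theta,1]$ with $\theta>0$.

*Proof of (a).* With $K=0$, the variations of $z$ and $g$, together with the $r_i$, form a strictly triangular block $\zeta$. Consider the product in (8). Apart from the first $2P$ steps and the last step, whose contribution is uniformly bounded, every factor is at most one. By Proposition 2(c), any $R$ consecutive occurrences of $T(p)$ in the remaining steps include one with $p\ge\theta$. Hence (8) holds with $\lambda=1$ for large $S$.

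Proposition 3 gives an RCCM for $D=\{0\}$. By continuity and compactness, the same metric works for small $\varepsilon$ with a slightly larger factor.

*Proof of (b).* Apply the signal of Proposition 2(b) for an infinite path, with $y=0$ and $d=0$. From time $2P-1$ onward, this trajectory is admissible, and input variations do not affect $\delta y$. At that time, take all $r_i=0$ and $\eta_P=(1,1)$. This pair subsequently meets only the matrices $T(p_{jP})=T(0)$, which fix it. The variation does not decay, so (4) excludes an RCCM. ∎

For a compact family of matrices, the joint spectral radius is $\hat\rho=\lim_k\sup\|N_{(k)}\cdots N_{(1)}\|^{1/k}$, where the supremum is over all products of $k$ members. The subsystem (12) gives the following consequence.

**Corollary 1.** For rational matrices $N_0,N_1,N_2$ of a certain fixed size, it is undecidable whether
$$\hat\rho\big(\{N_0+u_1N_1+u_2N_2:\ u_1^2+u_2^2\le1\}\big)<1.$$

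*Proof.* Take $N(u)$ from case (ii). Every disc-valued signal generates an admissible trajectory from the origin. If $\Pi$ halts, (4) with $K=0$ gives uniform exponential decay of all products. Otherwise, the proof of part (b) gives a sequence of products that does not tend to zero. ∎

### F. Consequences for TMPC Offline Design

Let $X^+$ be the compact set of all states and successor states occurring on $Z\times D$. A *certificate of degree $k$* is a pair of real polynomial matrices $W,K$ of degree at most $k$ such that $W\succ0$ on $X^+$ and
$$A_{\rm cl}^\top W(x^+)^{-1}A_{\rm cl}\prec W(x)^{-1}\quad\text{on }Z\times D. \tag{14}$$
The SOS synthesis described in [5] searches for such polynomial pairs.

**Proposition 4.** A model (1) has an RCCM if and only if it has a certificate of some degree. For each given degree, the existence of a certificate is decidable.

*Proof.* An RCCM satisfies (14) with $W=M^{-1}$. By compactness, the strict inequalities survive uniform polynomial approximation of $W$ and $K$ on $X^+$. Conversely, compactness turns (14) into (3) for some $\lambda<1$. A cutoff extends $W^{-1}$ from a neighborhood of $X^+$ to a uniformly bounded metric. For a given degree, existence is a first-order sentence in finitely many coefficients, so Lemma 2 applies. ∎

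A search over increasing degrees thus halts exactly when an RCCM exists. Together with Theorem 1, this shows that RCCM existence and the halting problem reduce to each other.

**Corollary 2.** Fix $\varepsilon$ and consider the systems of Theorem 1. Let $b$ denote the bit length of a system and its constraints, and let $\beta:\mathbb N\to\mathbb N$ be any computable function.

(a) Some system has an RCCM but no certificate of degree at most $\beta(b)$.

(b) Some system has an RCCM, but each of its RCCMs satisfies $\alpha_2/\alpha_1>\beta(b)$ and, if $\varepsilon>0$, also $r_\infty>\beta(b)$.

(c) No sound system of finite, algorithmically checkable proofs establishes nonexistence for every system without an RCCM.

*Proof.* If (a) failed, testing the degree $\beta(b)$ by Proposition 4 would decide halting. If (c) failed, searching simultaneously for a certificate and for a proof of nonexistence would decide halting.

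For (b), suppose that a path with $j$ steps exists, and follow the proof of Theorem 1(b) with this path. Any variation $\delta x$ at time $2P$ has its $y_P$-component multiplied by $2^{jP}$ during the next $jP$ steps. Writing $x^*=x(2P)$, we obtain from (4)
$$\|\delta x\|_{M(x^*)}\ge\sqrt{\alpha_1}\,2^{jP}|\delta y_P|. \tag{15}$$
In particular, $\alpha_2/\alpha_1\ge4^{jP}$.

Now change $y_{P-1}$ at time $2P-1$ to $-\varepsilon/2$, and change the error in the $y_P$-equation at that step to $\varepsilon$. This step is admissible and still ends at $x^*$. Applying (15) to its error vector gives $r_\infty\ge L_E/\sqrt{\alpha_1}\ge\varepsilon2^{jP}$.

If (b) failed, these inequalities would give a computable bound $j_{\max}$ on path lengths for every halting $\Pi$. Then $\Pi$ would halt exactly when no path has $j_{\max}+1$ steps, which is decidable by Lemma 2. ∎

## IV. Examples

The dimensions in Theorems 1 and 2 are fixed but very large, because monomials are stored as states. We give two examples with smaller dimensions.

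First, consider a polynomial predictor with 21 states and one input. Scale $q$ from Proposition 1 so that $0\le q\le1/2$ on $[-1,1]^{14}$. Let the shift register $z$ hold the last 14 inputs in chronological order, and set
$$y_1^+=(1-q(z))\,y_7,\qquad y_{i+1}^+=y_i\quad(1\le i\le6).$$
This is a reprojected bilinear Koopman predictor for the monomial dictionary of degree 17. Take $Z=[-1,1]^{22}$ and $D=\{0\}$. The state cube is invariant under all admissible inputs.

If $\Pi$ halts, every sufficiently long product in (8), with cycle length $P=7$, contains a factor less than one. Proposition 3 then gives an RCCM with $K=0$. Otherwise, feeding an infinite path with $y=0$ produces a variation that does not decay and is unaffected by the input. Hence RCCM existence is undecidable for these predictors as well.

Second, the mechanism of Theorem 2 can be seen in a system with four states. Let $Q$ be the planar rotation with cosine $3/5$ and sine $4/5$, which has infinite order. For $Y,Y'\in\mathbb R$, $w\in\mathbb R^2$, and $u\in\Omega_2$, consider
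$$Y^+=\tfrac12Y+\tfrac14\big(Y'+u^\top Qw\big),\qquad (Y')^+=Y,\qquad w^+=Yu.$$
This is (12) with $P=1$ and $p(u,u')=\frac12(1-u'^\top Qu)$. The penalty vanishes only when $\|u\|=1$ and $u'=Qu$. Every periodic input therefore incurs a positive penalty in each period, and (13) shows that it drives the state to zero exponentially. However, the input $u_k=Q^ku_0$ with $\|u_0\|=1$ sustains $Y=Y'=1$. The same equations govern variations about the zero state. Thus no RCCM exists on a set containing $\{0\}\times\Omega_2$, although every test with a periodic input indicates contraction.

## V. Conclusion

This work showed that the existence of a discrete-time RCCM is equivalent to the halting problem, even for exactly bilinear systems of fixed dimension with rational data and box constraints. Two inputs suffice for any prescribed rational error radius, and one input suffices for the error-free model. A search over polynomial metrics succeeds whenever a metric exists, but it has no computable stopping rule. These are worst-case statements, and they do not affect the guarantees of [5] once a metric has been found. Future work includes identifying classes of learned predictors with computable degree bounds and determining the smallest dimension in which undecidability occurs.

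## References

[1] D. Bruder, X. Fu, and R. Vasudevan, "Advantages of bilinear Koopman realizations for the modeling and control of systems with unknown dynamics," *IEEE Robot. Autom. Lett.*, vol. 6, 2021.

[2] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] P. Zhao, A. Lakshmanan, K. Ackerman, A. Gahlawat, M. Pavone, and N. Hovakimyan, "Tube-certified trajectory tracking for nonlinear systems with robust control contraction metrics," *IEEE Robot. Autom. Lett.*, vol. 7, 2022.

[4] A. Sasfi, M. N. Zeilinger, and J. Köhler, "Robust adaptive MPC using control contraction metrics," *Automatica*, vol. 155, 2023.

[5] Y. Higuchi and K. Sato, "Bilinear Koopman-based robust model predictive control for unknown nonlinear systems via contraction metrics," arXiv:2607.25658, 2026.

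[6] Y. Higuchi and K. Sato, "Contraction-based model predictive control using bilinear Koopman realizations with proportional error bounds," arXiv:2609.34844, 2026.

[7] T. de Jong and M. Lazar, "Tube MPC for bilinear Koopman models using robust control contraction metrics," arXiv:2607.29538, 2026.

[8] E. M. Aylward, P. A. Parrilo, and J.-J. E. Slotine, "Stability and robustness analysis of nonlinear systems via contraction metrics and SOS programming," *Automatica*, vol. 44, 2008.

[9] L. Wei, R. McCloy, and J. Bao, "Control contraction metric synthesis for discrete-time nonlinear systems," *IFAC-PapersOnLine*, vol. 54, 2021.

[10] M. M. Peet and A. Papachristodoulou, "A converse sum of squares Lyapunov result with a degree bound," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[11] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. Syst. Sci.*, vol. 62, 2001.

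[12] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Syst. Control Lett.*, vol. 41, 2000.

[13] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

[14] R. M. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

[15] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic*, vol. 31, 1966.

[16] C. Moore, "Unpredictability and undecidability in dynamical systems," *Phys. Rev. Lett.*, vol. 64, 1990.

[17] J. Kari and N. Ollinger, "Periodicity and immortality in reversible computing," in *Proc. MFCS*, LNCS 5162, 2008.

[18] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[19] O. Jenkinson, "Ergodic optimization in dynamical systems," *Ergodic Theory Dynam. Systems*, vol. 39, 2019.
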